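# When Cyclic Groups Decide the Information Inequalities Guided by a Binary Matrix

Claude

*Autonomous unpublished manuscript*

Peña and Sarria attach to a binary matrix a tuple of subspaces and a list of error terms, and obtain inequalities that depend on the characteristic of the field. We ask what the same matrix says about arbitrary random variables, for which no field is given. Let $\Delta$ be the sum of the error terms, and group the columns into overlap components. Suppose that at most one component, with an all-ones column appended, fails to be totally unimodular. We prove that a linear form $L$ in the joint entropies can then be completed to an information inequality $L+K\Delta\geq0$ exactly when it is non-negative on an explicit finite list of examples. Apart from trivial ones, these examples are the matrix read over cyclic groups of prime power order. For every other binary matrix this criterion is false. Moreover, for each $r$ there is a matrix with two components for which the face $\Delta=0$ of the almost entropic cone maps linearly onto the whole almost entropic cone in $r$ variables.

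**Keywords:** Information inequality, almost entropic polymatroid, binary matrix, Smith normal form.

**Subject Classification:** 94A17, 68P30, 05B35

## 1 Introduction

An *information inequality* is a linear inequality between joint entropies that holds for all random variables. Dimensions of subspaces obey more inequalities than entropies do. Some of them, the *characteristic-dependent linear rank inequalities*, are valid only over fields of certain characteristics [2, 7, 9, 17]. Peña and Sarria [18] showed how to read such inequalities off a binary matrix. Each row gives a variable $A_i$, one more variable $C$ plays the role of the sum of all the $A_i$, and the columns give variables that play the role of partial sums. Error terms measure how far the variables are from these roles. When the errors vanish, the rank of the matrix over the field dictates the dimension spanned by the partial sums. The error terms also make sense for arbitrary random variables. It is therefore natural to ask what the matrix dictates in that case, and what takes the place of the characteristic.

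When the errors vanish exactly and the variables are uniform on a common alphabet, this is a question about reducible quasigroups, whose structure is classical [5]. Matúš [13] used quasigroup equations to show that exact entropic representations of $M(K_4)$ and of the Fano and non-Fano matroids come from finite groups. Exact results of this kind do not by themselves give information inequalities. Kaced and Romashchenko [11] showed that a conditional inequality may fail for limits of entropy functions, and that one which holds for limits may still have no unconditional version. For limits, the closest work we know is that of Yashfe [20]. He combines the copy lemma with a three-line intersection property (see also [1, 12]) to recover a group from an almost entropic Dowling geometry, and deduces an undecidability theorem. We borrow that combination of tools and use it to determine all the joint entropies. Some restriction on the class of inequalities is unavoidable, since the almost entropic cone is not polyhedral [14] and, by a recent preprint of Chen [4], validity of information inequalities is undecidable.

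**Organization of the work and contributions.** After the definitions, subsection 2.1 states the results. Theorem 4 characterizes the binary matrices for which cyclic groups decide the guided inequalities. The class includes the explicit matrices of [17, 18] and almost all square binary matrices. For each matrix in the class we determine a face of the almost entropic cone exactly, and every inequality valid on that face has an unconditional version. The rank is replaced by the Smith normal form, and the characteristic by a system of weights on $0$ and the prime powers. Example 6 gives non-Shannon inequalities of an arithmetic kind. Theorem 7 shows that just outside the class the face can be as complicated as the whole cone. The proofs are in subsections 2.2 and 2.3.

## 2 Entropy without Linear Algebra

Random variables take finitely many values, and logarithms have base $2$. We write $[n]=\{1,\ldots,n\}$, $e_S$ for the indicator vector of $S$, and $\mathbf 1=e_{[n]}$.

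A *polymatroid* on a finite set $N$ is a monotone submodular function $\mathrm H$ on the subsets of $N$ with $\mathrm H(\emptyset)=0$. We call the elements of $N$ *variables* and use the usual notation for conditional entropy and mutual information. Limits of entropy functions are called *almost entropic*. They form a closed convex cone $\overline\Gamma{}^*_N$ [21], and the information inequalities are the linear inequalities valid on this cone. Those valid for all polymatroids are of *Shannon type*.

For tuples of variables, $X\leq Y$ means $\mathrm H(X\mid Y)=0$, and we say that $Y$ *determines* $X$. Two tuples that determine each other are *equivalent*. In every polymatroid, with $R$ possibly empty,
$$X\leq P\ \text{ and }\ X\leq Q\quad\Longrightarrow\quad \mathrm H(X\mid R)\leq \mathrm I(P;Q\mid R).\tag{1}$$

For $z\in N$, let $\pi_z$ be the entropy function in which $z$ is a fair bit and all other variables are constant. Each of the following known operations turns any almost entropic polymatroid $\mathrm H$ on $N$ into an almost entropic polymatroid.

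- **(T) Tightening** [15, Theorem 1]. Pass to $\mathrm H-\sum_{z\in N}\mathrm H(z\mid N-z)\,\pi_z$.
- **(Cp) Copy** [22], [20, Lemma 16]. Given $O\subseteq N$, extend $\mathrm H$ to $N\cup N'$, where $N\cap N'=O$. There is a bijection $z\mapsto z'$ from $N$ to $N'$ that fixes $O$ pointwise and preserves $\mathrm H$, and $\mathrm I(N;N'\mid O)=0$.
- **(AK) Ahlswede–Körner extension** [12, Lemma 5]. Given $X,R\subseteq N$, extend $\mathrm H$ by a variable $W$ such that $W\leq X$ and $\mathrm H(Y\mid W)=\mathrm H(Y\mid R)$ for all $Y\subseteq X$.

This form of (AK) follows from the other two operations, as in [15, Lemma 6]. Copy over $X$, keep $N$ and the copy of $R$, regard the latter as a single variable $W$, and subtract $\mathrm H(W\mid N)\pi_W$. The result is a tightening plus non-negative multiples of the other $\pi_z$, so it is almost entropic.

It will matter that these operations need no hypothesis on the almost entropic polymatroid, and that they relate the new polymatroid to the old one by linear equations.

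**Definition 1.** A *guide* is a binary matrix $M=(e_{S_1},\ldots,e_{S_m})$ with $n\geq2$ rows and no zero column. Its *variables* are $A_1,\ldots,A_n,B_1,\ldots,B_m,C$. Its *defect*, modelled on the error terms of [18, Theorem 3], is the linear form
$$\begin{aligned}\Delta={}&\sum_{i=2}^n\mathrm I(A_{[i-1]};A_i)+\mathrm H(C\mid A_{[n]})+\sum_{i=1}^n\mathrm I(A_{[n]-i};C)\\&+\sum_{j=1}^m\Big[\mathrm H(B_j\mid A_{S_j})+\mathrm H(B_j\mid A_{[n]-S_j},C)+\mathrm H(C\mid A_{[n]-S_j},B_j)\Big].\end{aligned}$$
Every summand is non-negative on polymatroids. Hence the almost entropic polymatroids with $\Delta=0$ form a face of the almost entropic cone, which we denote by $\mathcal F(M)$.

**Example 2.** The functions $\pi_i:=\pi_{A_i}$ belong to $\mathcal F(M)$. To obtain more points, *read $M$ over a finite abelian group $G$*: take the $A_i$ independent and uniform in $G$, and put $B_j=\sum_{i\in S_j}A_i$ and $C=\sum_iA_i$. For a prime power $q>1$, let $\rho_q$ be the entropy function obtained from $G=\mathbb Z/q$, divided by $\log q$.

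Assign the vectors $e_i$, $e_{S_j}$, $\mathbf 1$ to $A_i$, $B_j$, $C$. If the vectors of a set $J$ of variables form an integer matrix with non-zero invariant factors $d_1,\ldots,d_k$, then
$$\rho_q(J)=\sum_{i=1}^k\big(1-\log_q\gcd(q,d_i)\big).\tag{2}$$
For prime $q$ this is the rank over $\mathrm{GF}(q)$. We write $\rho_0(J)=k$ for the rank over $\mathbb Q$.

Let $D$ be the least common multiple of the non-zero minors of $(M\mid\mathbf 1)$. Every $d_i$ divides $D$, so $\rho_q=\rho_0$ when $q$ is coprime to $D$. If $p^a$ is the exact power of $p$ dividing $D$ and $b>a\geq1$, then (2) gives $\rho_{p^b}=\frac ab\rho_{p^a}+(1-\frac ab)\rho_0$. Put
$$\mathcal P(M)=\{0\}\cup\{\text{prime powers }q>1\text{ dividing }D\}.$$
Let $\mathcal Z(M)$ be the cone generated by $\pi_1,\ldots,\pi_n$ and the $\rho_q$ with $q\in\mathcal P(M)$. It is polyhedral, contains every $\rho_q$, and lies in $\mathcal F(M)$.

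**Definition 3.** Two sets *overlap* if they meet and neither contains the other. The *components* of $M$ are the connected components of the overlap graph on the distinct sets among $S_1,\ldots,S_m$. A component $\mathcal K$ is *regular* if the matrix with columns $\mathbf 1$ and $e_S$, $S\in\mathcal K$, is totally unimodular, that is, all its minors are $0$ or $\pm1$. Otherwise it is *irregular*.

### 2.1 Producing inequalities: How to use a binary matrix when there is no field

Our main result says exactly when Example 2 accounts for the whole face.

**Theorem 4.** *For a guide $M$, the following are equivalent.*

*(i) At most one component of $M$ is irregular.*

*(ii) $\mathcal F(M)=\mathcal Z(M)$.*

*(iii) Whenever a linear form $L$ in the joint entropies of the variables of $M$ satisfies $L(\pi_i)\geq0$ for $i\in[n]$ and $L(\rho_q)\geq0$ for $q\in\mathcal P(M)$, there is a constant $K$ such that*
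$$L+K\Delta\geq0$$
*is an information inequality.*

*If these conditions hold and the form $L$ in (iii) has rational coefficients, a suitable $K$ can be computed from $M$ and $L$.*

The conditions on $L$ in (iii) are necessary for $K$ to exist, because $\Delta$ vanishes on the $\pi_i$ and the $\rho_q$. Under (i), they are therefore a complete finite test. Condition (i) is the typical case: in a uniformly random $n\times n$ binary matrix, every two columns overlap with probability at least $1-3\binom n2(3/4)^n$.

The proof also gives the following statement, in which the weights $\mu_q$ play the role of the characteristic.

**Corollary 5.** *If $M$ has at most one irregular component, there is a constant $K$ with the following property. For all random variables $A_1,\ldots,A_n,B_1,\ldots,B_m,C$ there are $\lambda_i\geq0$ and $\mu_q\geq0$ such that, for every set $J$ of these variables,*
$$\Big|\,\mathrm H(J)-\sum_{A_i\in J}\lambda_i-\sum_{q\in\mathcal P(M)}\mu_q\rho_q(J)\Big|\leq K\Delta.$$

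**Example 6.** Let $n\geq3$ and $M=(\mathbf 1-e_1,\ldots,\mathbf 1-e_n)$. These are the columns used, together with unit vectors, in [17] and [18, Example 6]. Any two of them overlap, so Theorem 4 applies.

A square submatrix of $(M\mid\mathbf 1)$ of order $s$ is either a principal submatrix of $M$, with determinant $\pm(s-1)$, or has an all-ones column and determinant $0$ or $\pm1$. Thus $\mathcal P(M)$ consists of $0$ and the prime powers $q\leq n-1$.

For $1\leq t\leq n-1$, put
$$\tau_t=\mathrm H\big(C\mid B_{[t+1]},A_{[n]-[t+1]}\big).$$
The quotient of $\mathbb Z^n$ by the vectors of the conditioning variables is cyclic of order $t$ and is generated by $\mathbf 1$. So $\tau_t(\rho_q)=\log_q\gcd(q,t)$ for $q>1$, and $\tau_t$ vanishes on $\rho_0$ and the $\pi_i$. Consequently there is $K=K(n)$ such that all random variables satisfy the following inequalities, whenever the subscripts lie in $[n-1]$:
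$$\tau_{t_1}+\cdots+\tau_{t_k}\leq\mathrm H(C)+K\Delta\qquad(t_1,\ldots,t_k\text{ pairwise coprime}),\tag{3}$$
$$|\tau_{st}-\tau_s-\tau_t|\leq K\Delta\qquad(s,t\text{ coprime}),$$
$$\tau_{p^{k-1}}+\tau_{p^{k+1}}\leq2\tau_{p^k}+K\Delta\qquad(p\text{ prime},\ k\geq1).$$

For $n\geq6$, take the $t_i$ in (3) to be the odd primes below $n$. This inequality is not of Shannon type for any $K$. To see this, take the spike of rank $n$ with tip $C$ and legs $\{C,A_i,B_i\}$ whose dependent transversals are the sets $B_T\cup A_{[n]-T}$ with $|T|=1$ or $T=[t_i+1]$. It exists because no two of these transversals share $n-1$ elements [16, Section 1.5]. Its rank function has $\Delta=0$, $\mathrm H(C)=1$, and $\tau_{t_i}=1$ for every $i$.

The generators of $\mathcal Z(M)$ are linearly independent in this example. At the point $\sum\lambda_i\pi_i+\sum\mu_q\rho_q$ we have
$$\mathrm H(A_i)-\mathrm H(C)=\lambda_i,\qquad \tau_{p^j}=\sum_k\frac{\min(j,k)}k\,\mu_{p^k},\qquad \mathrm H(C)=\sum_q\mu_q,$$
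and the matrix $(\min(j,k))$ is invertible. So $\mathcal F(M)$ is a simplicial cone. Besides the $\pi_i$ and $\rho_0$, it has one extreme ray for each prime power below $n$. In [18], the choices $t=p,p^2,\ldots$ all test the same characteristic. For random variables, each of them measures a separate parameter.

With two irregular components, the situation can be very different.

**Theorem 7.** *Let $p_1,\ldots,p_r$ be distinct odd primes, $r\geq1$, and put $k=2p_1\cdots p_r$. Let $M_k$ be the matrix with $k$ rows and columns $e_{[k]-i}$, $1\leq i<k$, and $e_{[t]}$, $2\leq t<k$. The guide*
$$M=\begin{pmatrix}M_k&0\\0&M_k\end{pmatrix}$$
*has exactly two components. There are variables $Z_1,\ldots,Z_r$ of $M$ and a set $Y$ of variables of $M$ such that the linear map*
$$\mathrm H\longmapsto\big(\mathrm H(Z_I\mid Y)\big)_{I\subseteq[r]}$$
*sends $\mathcal F(M)$ onto $\overline\Gamma{}^*_{[r]}$.*

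**Corollary 8.** *For this guide, $\mathcal F(M)$ is not polyhedral if $r\geq4$. For a sufficiently large fixed $r$, no algorithm decides, given an integer linear form $L$, whether $L+K\Delta\geq0$ is an information inequality for some $K$.*

The second assertion relies on [4, Theorem 2], which states that validity of integer linear information inequalities is undecidable for some fixed number of variables. Nothing else in this paper depends on that preprint.

### 2.2 Proof of Theorem 4

The proof has three steps:

**A. Producing new variables.**

**B. Finding the entropies when the defect is zero.**

**C. Information inequalities.**

Below, an *extension* of an almost entropic polymatroid is one obtained by finitely many operations (Cp) and (AK).

**A. Producing new variables.** A family of variables $(A_i)_{i\in E}$, $|E|\geq2$, is a *circuit with unit $u$* if
$$\mathrm H(A_S)=u\min(|S|,|E|-1)\qquad\text{for all }S\subseteq E.$$
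For $\emptyset\neq S\subsetneq E$, a variable $X$ *represents* $S$ if $\mathrm H(X)=u$, $X\leq A_S$ and $X\leq A_{E-S}$. It then represents $E-S$ too. The variable $A_i$ represents $\{i\}$.

**Claim 9.** *For a circuit in any polymatroid, the following hold.*

*(a) Any two representatives of $S$ are equivalent. If $X_S$ denotes one of them, then $\mathrm I(A_S;A_{E-S}\mid X_S)=0$.*

*(b) For $s\in S$, the variable $X_S$ is independent of $A_{S-s}$, and together they determine $A_s$.*

*(c) Let $E_1,\ldots,E_k$, $k\geq2$, be a partition of $E$ into represented sets. Then $X_{E_1},\ldots,X_{E_k}$ is a circuit with unit $u$. A representative of $\bigcup_{i\in I}E_i$ in the old circuit represents $I$ in the new one.*

*Proof.* (a) We have $\mathrm I(A_S;A_{E-S})=u$. By (1), two representatives have joint entropy at most $u$. Conditioning on $X_S$ lowers this mutual information by $\mathrm H(X_S)=u$.

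(b) The variable $X_S$ is determined by $A_{E-S}$, which is independent of $A_{S-s}$. So $(X_S,A_{S-s})$ has entropy $|S|u$. It is determined by $A_S$, which has the same entropy.

(c) By (a),
$$\mathrm H(Z\mid Y,A_S)=\mathrm H(Z\mid Y,X_S)\qquad\text{whenever }Y,Z\leq A_{E-S}.\tag{4}$$
Let $X$ represent $\bigcup_{i\in I}E_i$, so that $X\leq(A_{E_i})_{i\in I}$. For $i\in I$, the tuple $A_{E-E_i}$ determines $X$ and all $A_{E_j}$ and $X_{E_j}$ with $j\neq i$. By (4) we may replace $A_{E_i}$ by $X_{E_i}$, one index at a time. This gives $X\leq(X_{E_i})_{i\in I}$, and the same argument applies to the complement of $I$.

In particular, $X_{E_k}\leq(X_{E_1},\ldots,X_{E_{k-1}})$. Any $k-1$ of the $X_{E_i}$ are independent, since they are determined by disjoint parts of a proper subfamily of the circuit. ∎

We call the case $k=3$ the *triangle rule*: if $S$ and $T$ are disjoint and $S$, $T$, $S\cup T$ are represented, then any two of $X_S$, $X_T$, $X_{S\cup T}$ determine the third.

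The next claim is the extraction of common information from [12]. We include its proof to show that one operation suffices.

**Claim 10.** *Let $P_1,P_2,P_3$ be tuples in an almost entropic polymatroid, any two of which are conditionally independent given the third. One operation (AK) produces a variable $W$ that is determined by each $P_i$ and has $\mathrm H(W)=\mathrm I(P_1;P_2)$.*

*Proof.* By the chain rule, the three pairwise mutual informations and $\mathrm I(P_1,P_2;P_3)$ have a common value $w$. Apply (AK) with $X=(P_1,P_2)$ and $R=P_3$. Then $\mathrm H(W)=\mathrm I(W;P_1,P_2)=w$, and $\mathrm I(W;P_i)=\mathrm I(P_3;P_i)=w$ for $i=1,2$. So $W\leq P_1$ and $W\leq P_2$. Finally, (1) gives $\mathrm H(W\mid P_3)\leq\mathrm I(P_1;P_2\mid P_3)=0$. ∎

From now on, circuits lie in almost entropic polymatroids and are indexed by $E=\{0,1,\ldots,n\}$.

**Claim 11.** *If $S,T\subseteq[n]$ overlap and are represented, then $S\cap T$, $S-T$, $T-S$ and $S\cup T$ are represented in an extension.*

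*Proof.* The sets $S\cap T$, $S-T$, $T-S$ and $E-(S\cup T)$ are all non-empty. This is the only property we use, and it is preserved when $S$ or $T$ is replaced by its complement in $E$. So it suffices to represent $S\cap T$.

Let $a,b,c$ be the sizes of the first three sets, and put
$$P_1=A_{S\cap T},\qquad P_2=(A_{S-T},X_S),\qquad P_3=(A_{T-S},X_T).$$
By Claim 9(b), their entropies are $au$, $(b+1)u$ and $(c+1)u$. Moreover,
$$\mathrm H(P_1,P_2)=(a+b)u,\qquad\mathrm H(P_1,P_3)=(a+c)u,\qquad\mathrm H(P_1,P_2,P_3)=(a+b+c)u.$$
Both $A_{S\cup T}$ and $A_{E-(S\cap T)}$ determine $(P_2,P_3)$, and their mutual information is $(b+c+1)u$. By (1), $\mathrm H(P_2,P_3)\leq(b+c+1)u$.

These values show that the three conditional mutual informations in Claim 10 vanish and that $\mathrm I(P_1;P_2)=u$. The resulting $W$ has entropy $u$ and satisfies $W\leq A_{S\cap T}$ and $W\leq P_2\leq A_{E-(S\cap T)}$. ∎

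A circuit is *complete* if every non-empty subset of $[n]$ is represented.

**Claim 12.** *Let $A_0,\ldots,A_n$ be a complete circuit with $n\geq3$. Some extension contains a complete circuit $A_0',A_1,\ldots,A_n,A_{n+1}$ with the same unit, in which $X_S$ still represents $S$ for every non-empty $S\subseteq[n]$.*

*Proof.* Choose $X_{\{i\}}=A_i$ and apply (Cp) with $O=\{X_S:\emptyset\neq S\subseteq[n-1]\}$. This set is equivalent to $A_{[n-1]}$. The copied circuit is $A_0',A_1,\ldots,A_{n-1},A_n'$. Put
$$Z_1=A_n,\qquad Z_2=X_{\{1,n\}},\qquad Z_3=A_0,\qquad P_k=(Z_k,Z_k').$$
The triple $(Z_1,Z_2,Z_3)$ is equivalent to $(A_n,A_1,A_0)$, so it has entropy $3u$. Each $Z_k$ has entropy $u$ given $O$. Hence $Z_k'$ is independent of all the old variables, and $Z_k$ is independent of all the copied ones.

For $k\neq l$, the triangle rule applies to $Z_k$, $Z_l$ and a member of $O$. This member is $A_1$ for the pair $1,2$, is $X_{[n-1]}$ for the pair $1,3$, and is $X_{\{2,\ldots,n-1\}}$ for the pair $2,3$. The same member serves for $Z_k'$ and $Z_l'$, so $Z_l'\leq(Z_k,Z_l,Z_k')$. It follows that
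$$\mathrm H(P_k)=2u,\qquad\mathrm H(P_k,P_l)=3u,\qquad\mathrm H(P_1,P_2,P_3)=4u.$$

Claim 10 gives a variable $A_{n+1}$ of entropy $u$ that is determined by each $P_k$. For $l\neq k$, each of $Z_k$ and $Z_k'$ is independent of $P_l$, and hence of $A_{n+1}$. Therefore any two of $Z_k$, $Z_k'$, $A_{n+1}$ determine the third.

The tuple $(A_{[n]},A_n')$ has entropy $(n+1)u$ and determines $A_0',A_1,\ldots,A_{n+1}$. Conversely, any $n+1$ of these $n+2$ variables determine that tuple:

- If $A_n$ and $A_{n+1}$ are both present, they give $A_n'$, and the copied circuit supplies the missing variable.
- Otherwise the copied circuit gives $A_n'$, which together with either $A_n$ or $A_{n+1}$ gives the other.

So these $n+2$ variables form a circuit with unit $u$.

In the new circuit, $X_S$ represents $S\subseteq[n]$, because $A_0\leq(A_0',A_{n+1})$. If $n\in S\subseteq[n]$, then $X_S'$ represents $S\cup\{n+1\}$, because $A_n'\leq(A_n,A_{n+1})$.

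It remains to represent $S\cup\{n+1\}$ for non-empty $S\subseteq[n-1]$, and we use Claim 11. If there is $i\in[n-1]-S$, take the difference of the overlapping sets $S\cup\{n,n+1\}$ and $\{i,n\}$. For $S=[n-1]$, take the union of $\{1,n+1\}$ and $\{2,\ldots,n-1,n+1\}$. ∎

**B. Finding the entropies when the defect is zero.** We begin with a complete circuit with $n\geq3$. Iterating Claim 12 gives a chain of extensions containing a variable $X_S$ for every finite non-empty set $S$ of positive integers. Each has entropy $u$, the $A_i=X_{\{i\}}$ are independent, and the triangle rule holds. We let $X_\emptyset$ be the empty tuple.

A *presentation* is a pair $(I,\mathcal J)$, where $I$ is a finite set of positive integers and $\mathcal J$ is a family of subsets of $I$. Write $X_{\mathcal J}=(X_S)_{S\in\mathcal J}$. We associate with the presentation a group and a number:
$$Q=\mathbb Z^I/\langle e_S:S\in\mathcal J\rangle,\qquad\delta(I,\mathcal J)=|I|u-\mathrm H(X_{\mathcal J}).$$
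The class $g_i\in Q$ of $e_i$ is the *label* of $i$.

A *move* chooses $S\subseteq I$ and $k\notin I$, adds $k$ to $I$, and adds $S\cup\{k\}$ to $\mathcal J$. The group is unchanged, and $g_k=-\sum_{i\in S}g_i$. Given $A_I$, the variable $X_{S\cup\{k\}}$ is equivalent to $A_k$, so it is independent of $A_I$. Hence a move changes neither $\delta$ nor $\mathrm H(X_T\mid X_{\mathcal J})$ for $T\subseteq I$.

**Claim 13.** *(a) If $T\subseteq I$ and $e_T$ is an integer combination of the $e_S$, $S\in\mathcal J$, then $X_T\leq X_{\mathcal J}$.*

*(b) The number $\delta(I,\mathcal J)$ depends only on the isomorphism type of $Q$.*

*Proof.* (a) Write
$$e_T+e_{R_1}+\cdots+e_{R_a}=e_{R_1'}+\cdots+e_{R_b'},$$
where the $R_k$ and $R_l'$ belong to $\mathcal J$ and may repeat. For each $i\in I$, make a move that adds an index $\bar\imath$ and the set $\{i,\bar\imath\}$. Then make $a+b$ moves, each adding an index $i'$ and the set $\{\bar\imath,i'\}$. Call $i$ and these indices $i'$ the *clones* of $i$.

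Call a set $S$ *known* if $X_S$ is determined by the variables of the enlarged family. Since moves preserve $\mathrm H(X_T\mid X_{\mathcal J})$, it suffices to show that $T$ is known. By the triangle rule, a disjoint union of known sets is known, and so is the result of removing a known subset from a known set.

Let $S$ be a known set of clones, and let $i'\in S$ and $i''\notin S$ be clones of the same $i$. Adding $\{\bar\imath,i''\}$ and then removing $\{\bar\imath,i'\}$ shows that $(S-i')\cup\{i''\}$ is known. Thus, whether a set of clones is known depends only on how many clones of each $i$ it contains.

Choose pairwise disjoint copies of $R_1',\ldots,R_b'$ made of clones. Each is known, and so is their union. Next choose copies of $R_1,\ldots,R_a$ that are disjoint from each other and from $T$. Their union with $T$ has the same numbers of clones as the first union, so it is known. Removing the copies of the $R_k$ shows that $T$ is known.

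(b) Take two presentations $(I,\mathcal J)$ and $(I',\mathcal J')$ and identify their groups by an isomorphism. We may assume $I\cap I'=\emptyset$, since both can be compared with a third presentation of the group on unused indices.

Choose disjoint sets $F$ and $F'$ of unused indices. Label the indices of $F$ by the elements $\pm g_i$, $i\in I$, and those of $F'$ by the elements $\pm g_i$, $i\in I'$, using each signed generator $c$ times. For large $c$, every label on $I'\cup F'$ is minus the sum of the labels on a subset of $F$. Likewise, every label on $I\cup F$ is minus the sum of the labels on a subset of $F'$.

Starting from $(I,\mathcal J)$, we can add by moves first the indices of $F$ labelled $-g_i$, then those labelled $g_i$, and then all of $I'\cup F'$, each with its prescribed label. Do the symmetric thing starting from $(I',\mathcal J')$. The two resulting presentations have the same indices and the same labels. Their families therefore span the same lattice, namely the kernel of the labelling map. By (a), their tuples of variables are equivalent, so the two values of $\delta$ agree. ∎

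We now write $\delta(Q)$. As in the last proof, moves can make any $x\in Q$ the label of an index $k$, and adding the set $\{k\}$ then presents $Q/\langle x\rangle$. So every finitely generated abelian group has a presentation.

Independence of disjoint sets of indices, monotonicity and submodularity give, in this order,
$$\begin{gathered}\delta(\mathbb Z)=u,\qquad\delta(Q\oplus Q')=\delta(Q)+\delta(Q'),\qquad\delta(Q/\langle x\rangle)\leq\delta(Q),\\ \delta(Q/\langle x\rangle)+\delta(Q/\langle y\rangle)\leq\delta(Q)+\delta(Q/\langle x,y\rangle).\end{gathered}\tag{5}$$
The next computation parallels the classification of Sylvester rank functions on Dedekind domains in [10].

Say that an almost entropic polymatroid *realizes $M$ with unit $u$* if $A_0:=C,A_1,\ldots,A_n$ is a circuit with unit $u$ and each $B_j$ represents $S_j$.

**Claim 14.** *Suppose that $\mathrm H$ realizes $M$ with unit $u$, that $n\geq3$, and that the circuit is complete. Then, on the variables of $M$, we have $\mathrm H=\sum_{q\in\mathcal P(M)}\mu_q\rho_q$ with $\mu_q\geq0$ and $\sum_q\mu_q=u$.*

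*Proof.* Fix a prime $p$ dividing $D$, and let $p^a$ be its exact power in $D$. Put $\nu_k=\delta(\mathbb Z/p^k)$. By (5), $0=\nu_0\leq\nu_1\leq\cdots\leq\nu_a$.

For $1\leq k<a$, take
$$Q=\mathbb Z/p^{k+1}\oplus\mathbb Z/p^k,\qquad x=p^{k-1}(0,1),\qquad y=p^{k-1}(p,1).$$
There is an automorphism of $Q$ that fixes $(1,0)$ and sends $(0,1)$ to $(p,1)$. Hence $Q/\langle x\rangle$ and $Q/\langle y\rangle$ are both isomorphic to $\mathbb Z/p^{k+1}\oplus\mathbb Z/p^{k-1}$. Also $Q/\langle x,y\rangle\cong\mathbb Z/p^k\oplus\mathbb Z/p^{k-1}$. The last inequality of (5) becomes
$$\nu_{k+1}+\nu_{k-1}\leq2\nu_k.$$

Put $s_k=\nu_k-\nu_{k-1}$ for $1\leq k\leq a$, and $s_{a+1}=0$. The numbers $\mu_{p^k}=k(s_k-s_{k+1})$ are non-negative, and summation by parts gives
$$\sum_{k=1}^a\frac{\min(j,k)}k\,\mu_{p^k}=\nu_j\qquad(0\leq j\leq a).$$
Doing this for every $p$ dividing $D$, and using additivity, we obtain
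$$\delta(\mathbb Z/d)=\sum_{q\in\mathcal P(M),\,q>1}\mu_q\log_q\gcd(q,d)\qquad\text{for every }d\mid D.$$
In particular, $\sum_{q>1}\mu_q=\delta(\mathbb Z/D)\leq\delta(\mathbb Z)=u$. Put $\mu_0=u-\delta(\mathbb Z/D)$.

A set $J$ of variables of $M$ with non-zero invariant factors $d_1,\ldots,d_k$ gives a presentation of $\mathbb Z^{n-k}\oplus\bigoplus_i\mathbb Z/d_i$ on the index set $[n]$. Therefore
$$\mathrm H(J)=\sum_{i=1}^k\big(u-\delta(\mathbb Z/d_i)\big),$$
which equals $\sum_q\mu_q\rho_q(J)$ by (2). ∎

We now turn to an arbitrary guide. Let $\mathcal S$ be the smallest family that contains $[n]$, the singletons and the $S_j$, and is closed under intersections, unions and differences of overlapping members. By Claim 11, every realization of $M$ has an extension in which all members of $\mathcal S$ are represented.

We use the following case of the decomposition theorem for weakly partitive families [3, 6].

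> If every $U\in\mathcal S$ with $1<|U|<n$ overlaps a member of $\mathcal S$, then $\mathcal S$ consists of $[n]$ and the singletons only, or of all the intervals of a linear order on $[n]$, or of all non-empty subsets of $[n]$.

A *cut* is a set $U\in\mathcal S$ with $1<|U|<n$ that overlaps no $S_j$. The next claim is a standard property of overlap components.

**Claim 15.** *Let $\mathcal K$ and $\mathcal K'$ be distinct components whose members satisfy $1<|S|<n$. After possibly exchanging them, $U=\bigcup\mathcal K$ is a cut, and every member of $\mathcal K'$ contains $U$ or is disjoint from it.*

*Proof.* Name the components so that a largest member $T_0$ of $\mathcal K\cup\mathcal K'$ lies in $\mathcal K'$. List $\mathcal K$ so that each member after the first overlaps an earlier one. Each of these members either lies in the union of the earlier ones or overlaps it. Hence $U\in\mathcal S$.

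Let $T$ be one of the $S_j$ outside $\mathcal K$. If $T$ contains a member of $\mathcal K$, it contains every member overlapping that one, and so $T\supseteq U$. Otherwise $T$ is disjoint from $U$ or is a proper subset of a member of $\mathcal K$. Thus no $S_j$ overlaps $U$.

By maximality, $T_0$ contains $U$ or is disjoint from it, which gives $1<|U|<n$. A set that overlaps a set of either kind is not contained in $U$. So this property passes from $T_0$ to all of $\mathcal K'$. ∎

A cut $U$ divides $M$ into two guides with fewer rows.

- The guide $M_1$ has the rows in $U$ and the columns with $S_j\subseteq U$.
- The guide $M_2$ has the remaining columns. The rows in $U$ are equal on these columns, and we merge them into one row.

Every component of $M$ becomes a component of exactly one of $M_1$ and $M_2$, and all their components arise in this way. Regularity is unchanged, because in the relevant matrices we only delete rows with a single $1$ or repeated rows.

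Suppose $\mathrm H$ realizes $M$ and $X$ represents $U$. Let $N_1$ and $N_2$ be the sets of variables of $M_1$ and $M_2$, where $X$ serves as the variable $C$ of $M_1$ and as the variable of the merged row of $M_2$. By Claim 9(c), $\mathrm H$ realizes both guides. Since $N_1\leq A_U$ and $N_2\leq A_{E-U}$, Claim 9(a) gives
$$\mathrm I(N_1;N_2\mid X)=0.\tag{6}$$
All this applies to $\rho_q$, with $X=\sum_{i\in U}A_i$. Its restrictions to $N_1$ and $N_2$ are the functions $\rho_q$ of $M_1$ and $M_2$.

**Claim 16.** *Let $\mathrm H$ realize $M$ with unit $u$. If $M$ has at most one irregular component, then on the variables of $M$ the function $\mathrm H$ is a non-negative combination of the $\rho_q$ with total weight $u$. If $M$ has none, then $\mathrm H=u\rho_0$ there.*

*Proof.* We use induction on $n$. Pass to an extension in which all members of $\mathcal S$ are represented.

Suppose first that there is no cut, so that the decomposition theorem applies.

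*Trivial family.* Here $\mathcal S$ consists of $[n]$ and the singletons, as always happens when $n=2$. Each $B_j$ is equivalent to a member of the circuit, and $\mathrm H=u\rho_0$.

*Intervals.* Renumber the rows so that the order is the usual one. Identify $\{i+1,\ldots,j\}$ with the edge $ij$ of the complete graph on $\{0,\ldots,n\}$. By the triangle rule, a set of edges determines every edge whose ends it connects. A spanning tree therefore determines $A_{[n]}$, so its $n$ edges are independent. Hence $\mathrm H$ is $u$ times the graphic rank. That rank is $\rho_0$, because the edge $ij$ has vector $e_{[j]}-e_{[i]}$.

*All subsets, with $n\geq3$.* Claim 14 gives the first assertion. By Claim 15, all $S_j$ with $1<|S_j|<n$ lie in one component. If it is regular, then $(M\mid\mathbf 1)$ is totally unimodular, so $D=1$ and $\mathrm H=u\rho_0$.

Now suppose there is a cut $U$. One of the two smaller guides has no irregular component. The following argument is symmetric in them, so let it be $M_1$. By induction, $\mathrm H=u\rho_0$ on $N_1$ and $\mathrm H=\sum\mu_q\rho_q$ on $N_2$, with $\mu_q\geq0$ and $\sum\mu_q=u$.

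For $J_1\subseteq N_1$, the value $\mathrm H(X\mid J_1)$ is $0$ or $u$. So (6) gives, for all $J_2\subseteq N_2$,
$$\mathrm H(J_1,J_2)=\begin{cases}\mathrm H(J_1)+\mathrm H(J_2\mid X)&\text{if }\mathrm H(X\mid J_1)=0,\\ \mathrm H(J_1)+\mathrm H(J_2)&\text{if }\mathrm H(X\mid J_1)=u.\end{cases}$$
In the second case we used $\mathrm I(J_1;J_2)\leq\mathrm I(J_1;X)+\mathrm I(J_1;J_2\mid X)=0$. Thus $\mathrm H$ is the only polymatroid on $N_1\cup N_2$ that satisfies (6) and has these two restrictions.

The induction hypothesis, applied to $\rho_q$ itself, shows that $\rho_q=\rho_0$ on $N_1$. So $\sum\mu_q\rho_q$ has the same two restrictions as $\mathrm H$, and it satisfies (6). Hence it equals $\mathrm H$. If $M_2$ has no irregular component either, we may take $\mu_0=u$. ∎

**C. Information inequalities.**

*(i) implies (ii).* Let $\mathrm H\in\mathcal F(M)$ and $u=\mathrm H(C)$. Every summand of $\Delta$ vanishes. The variables $C$ and $B_j$ are determined by $A_{[n]}$, so (T) subtracts nothing for them.

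For each $i$, the tuple $(A_{[n]-i},C)$ determines every $B_j$. It does so through $A_{S_j}$ if $i\notin S_j$, and through $(A_{[n]-S_j},C)$ otherwise. Hence the entropy of $A_i$ given all the other variables is
$$\lambda_i=\mathrm H(A_{[n]})-\mathrm H(A_{[n]-i},C)=\mathrm H(A_i)-u\geq0.$$

By (T), the function $\mathrm H-\sum\lambda_i\pi_i$ is almost entropic. It has zero defect, and in it $C,A_1,\ldots,A_n$ is a circuit with unit $u$. In this function $B_j$ has entropy at most $u$, by (1). It has entropy at least $u$, because $C$ is independent of $A_{[n]-S_j}$ and is determined by $(A_{[n]-S_j},B_j)$. So the function realizes $M$, and Claim 16 gives $\mathrm H\in\mathcal Z(M)$.

*(i) implies (iii) and Corollary 5.* The proof just given applies (T) and then a sequence of operations (Cp) and (AK). This sequence can be taken finite. Indeed, Claim 14 uses finitely many instances of Claim 13 and of (5), and each involves finitely many indices. The sequence depends only on $M$, since no choice of indices or tuples depended on the values of $\mathrm H$. Apart from the existence of these polymatroids, the proof used only the polymatroid axioms, the linear equations of the operations, and $\Delta=0$.

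Let $\Pi$ be the set of polymatroids on the variables of $M$, with any value of $\Delta$, for which there are polymatroids satisfying the equations of this sequence of operations. It has three properties.

- It is the projection of a rational polyhedral cone computable from $M$. So it has a computable finite set of generators $h_1,\ldots,h_l$.
- It contains every almost entropic polymatroid, since the operations can be carried out whatever the value of $\Delta$.
- Its points with $\Delta=0$ lie in $\mathcal Z(M)$, by the proof above.

Let $L$ be as in (iii). If $\Delta(h_k)=0$, then $L(h_k)\geq0$. Choose $K\geq0$ at least as large as $-L(h_k)/\Delta(h_k)$ for every $k$ with $\Delta(h_k)>0$. Then $L+K\Delta$ is non-negative on all the generators, and hence on $\Pi$. This proves (iii) and the computability of $K$.

For Corollary 5, write an entropy function as $\sum c_kh_k$ with $c_k\geq0$. The terms with $\Delta(h_k)=0$ add up to a point of $\mathcal Z(M)$. The sum of the other terms has maximum norm at most $K\Delta$, where $K$ bounds $\|h_k\|_\infty/\Delta(h_k)$ over the generators with $\Delta(h_k)>0$.

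*(iii) implies (ii).* By (iii), every linear form that is non-negative on the closed convex cone $\mathcal Z(M)$ is non-negative on $\mathcal F(M)$. Hence $\mathcal F(M)\subseteq\mathcal Z(M)$.

*(ii) implies (i).* Suppose two components are irregular. A component with a single member is regular, so both have several members, and these satisfy $1<|S|<n$. Take the cut $U$ from Claim 15. No member of $\mathcal K'$ equals $U$, since $U$ overlaps no $S_j$. So $M_1$ and $M_2$ each have an irregular component.

A binary matrix that is not totally unimodular has a minor equal to $\pm2$ [19, Theorem 19.3]. Completing such minors with unit vectors, we find $J_1\subseteq N_1$ and $J_2\subseteq N_2$ whose vectors, in $M_1$ and $M_2$ respectively, form square matrices of determinant $\pm2$. By (2),
$$|J_1|-\rho_q(J_1)=|J_2|-\rho_q(J_2)\qquad\text{for all }q.\tag{7}$$

We now use two group structures on four symbols, an idea from [8]. Let $G_1=(\mathbb Z/2)^2$ and $G_2=\mathbb Z/4$, and fix a bijection $\phi:G_1\to G_2$. Take independent $A_i$, uniform in $G_1$ for $i\in U$ and uniform in $G_2$ otherwise. Put
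$$X=\sum_{i\in U}A_i,\qquad C=\phi(X)+\sum_{i\in[n]-U}A_i.$$
Put $B_j=\phi(X)+\sum_{i\in S_j-U}A_i$ if $S_j\supsetneq U$, and $B_j=\sum_{i\in S_j}A_i$ otherwise.

The variable $C$ is a bijective function of each $A_i$ when the others are fixed. Given $A_{[n]-S_j}$, the variables $B_j$ and $C$ determine each other. So $\Delta=0$, and the entropy function $\mathrm H$ realizes $M$ with unit $2$, with $X$ representing $U$.

Suppose that $\mathrm H\in\mathcal Z(M)$. Since $\mathrm H(A_i)=\mathrm H(C)$, no $\pi_i$ occurs, and $\mathrm H=\sum\mu_q\rho_q$ with $\sum\mu_q=2$. By (4), conditioning on $X$ can be replaced by conditioning on $A_{E-U}$ within $N_1$, and on $A_U$ within $N_2$. This holds for $\mathrm H$ and for each $\rho_q$. So the equality $\mathrm H=\sum\mu_q\rho_q$ extends to the subsets of $N_1$ or $N_2$ that contain $X$. Now (7) gives
$$2|J_1|-\mathrm H(J_1)=2|J_2|-\mathrm H(J_2).$$

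On the other hand, the variables in $N_k$ are, up to relabelling the values of $X$, the guide $M_k$ read over $G_k$. Therefore $2|J_k|-\mathrm H(J_k)=\log|\{g\in G_k:2g=0\}|$. This is $2$ for $k=1$ and $1$ for $k=2$, a contradiction. ∎

### 2.3 Proof of Theorem 7

Within a block, the sets $[k]-i$ overlap each other, and each $[t]$ overlaps $[k]-1$. Sets from different blocks are disjoint. So $M$ has exactly two components.

In the first block, denote the row variables by $a_i$, the variable of the column $e_{[k]-i}$ by $b_i$, and the variable of $e_{[t]}$ by $\sigma_t$. Use primes for the second block. Put
$$Y=(C,\,b_1,\ldots,b_{k-1},\,b_1',\ldots,b_{k-1}',\,\sigma_2),\qquad Z_i=\sigma'_{k/p_i}.$$
A conditional entropy function is an average of entropy functions. By convexity and continuity, the image of $\mathcal F(M)$ lies in $\overline\Gamma{}^*_{[r]}$.

For the reverse inclusion, fix $s\geq1$ and let
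$$G_0=(\mathbb Z/2)^s,\qquad G_i=(\mathbb Z/p_i)^s,\qquad G=G_0\times G_1\times\cdots\times G_r.$$
Let $f_1,\ldots,f_r$ be arbitrary functions on $G_0$. Since $|G_i|\geq|G_0|$, we may assume that $f_i$ takes its values in $G_i$. Define a bijection of $G$ by
$$\phi(g_0,g_1,\ldots,g_r)=\big(g_0,\ g_1+f_1(g_0),\ \ldots,\ g_r+f_r(g_0)\big).$$

Take all the $a_i$ and $a_i'$ independent and uniform in $G$, and let each column variable be the corresponding partial sum. With $x=\sum a_i$ and $x'=\sum a_i'$, put
$$C=x'-\phi(x).$$
Then $C$ is a bijective function of each row variable when the others are fixed. Given the row variables outside the support of a column, its variable and $C$ determine each other. So $\Delta=0$.

We have $b_i=x-a_i$ and $\sigma_t=tx-\sum_{i\leq t}b_i$, and likewise in the second block. The tuple formed by the $b_i$, the $b_i'$, $C$ and $x$ is a bijective function of the row variables, so its entries are independent and uniform.

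Write $x=(x_0,\ldots,x_r)$. Multiplication by $2$ kills $G_0$ and is bijective on the other factors. Hence $Y$ is equivalent to the tuple formed by the $b_i$, the $b_i'$, $C$ and $x_1,\ldots,x_r$. In particular, $x_0$ is uniform given $Y$.

Given $Y$, the variable $Z_i$ is equivalent to $(k/p_i)x'$, and hence to the coordinate of $x'$ in $G_i$. That coordinate is $x_i+f_i(x_0)+C_i$, where $C_i$ is the coordinate of $C$ in $G_i$. Since $Y$ determines $x_i$ and $C_i$,
$$\mathrm H(Z_I\mid Y)=\mathrm H\big(f_i(x_0):i\in I\big)\qquad\text{for all }I\subseteq[r].$$
Thus the entropy function of any $r$ functions of $s$ fair bits has a preimage in $\mathcal F(M)$. All coordinates of this preimage are at most $2k\log|G|=2ks\log k$.

Now let $g$ be the entropy function of any tuple $\xi=(\xi_1,\ldots,\xi_r)$, and put $\eta=g([r])$. Take $\ell$ independent copies of $\xi$. By the asymptotic equipartition property, some set of at most $2^{\ell(\eta+1/2)}$ outcomes has probability $1-o(1)$. Put $s=\lceil\ell(\eta+1)\rceil$. Round the probabilities of these outcomes down to multiples of $2^{-s}$, and give all the remaining mass to one outcome.

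The new distribution is that of a function of $s$ fair bits. It is within total variation $o(1)$ of the old one, on an alphabet of size $2^{O(\ell)}$. So its entropy function is $\ell g+o(\ell)$. Divide its preimage by $\ell$ and pass to a limit point. This gives a preimage of $g$ in the closed cone $\mathcal F(M)$, with coordinates at most $2k(\eta+1)\log k$.

This bound stays bounded along any convergent sequence of entropy functions $g$. A second passage to a limit point therefore gives a preimage of every point of $\overline\Gamma{}^*_{[r]}$. ∎

*Proof of Corollary 8.* A linear image of a polyhedral cone is polyhedral, while $\overline\Gamma{}^*_{[r]}$ is not polyhedral for $r\geq4$ [14].

Given a linear form $L_0$ in the entropies of $r$ variables, obtain $L$ by replacing each $\mathrm H(\xi_I)$ with $\mathrm H(Z_I\mid Y)$. If $L_0\geq0$ is an information inequality, so is $L\geq0$. Conversely, if $L+K\Delta\geq0$ is an information inequality, then $L\geq0$ on $\mathcal F(M)$, and Theorem 7 shows that $L_0\geq0$ is an information inequality. Now apply [4, Theorem 2]. ∎

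**Remark 17.** The constants $K$ in Theorem 4 come from a very large linear program, and we have no useful estimate for them. Also, Corollary 5 concerns entropies only. It does not assert that random variables with small defect are themselves close to variables with values in a group.
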